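# THE DUPIN INDICATRIX OF A CONVEX FUNCTION AT FLAT POINTS: A SQUARE FUNCTION AND AFFINE LIMITS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Convex functions, Dupin indicatrix, Alexandrov's theorem, flat points, second order epi derivatives, square functions.

## 1. INTRODUCTION

Dupin's description of curvature rests on the observation that, near an elliptic point, a plane parallel to the tangent plane cuts a surface in what is nearly an ellipse. Busemann and Feller [1] and Alexandrov [2] carried this over to arbitrary convex surfaces. For a convex function $f$ on $\mathbb R^d$ consider the *sections*

$$S_x(t)=\{h: f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le t\}.$$

For almost every $x$, the sets $S_x(t)/\sqrt{2t}$ converge as $t\to0^+$ to the Dupin indicatrix $\{h:\langle\nabla^2f(x)h,h\rangle\le1\}$. Hiriart-Urruty and Seeger [3] related this limit to the approximate subdifferential $\partial_tf$. Noll [4] proved that, at any given point, the existence of the indicatrix, of the second epi derivative, and of the limit of the rescaled approximate subdifferentials are equivalent.

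At a *flat point*, where $\det\nabla^2f(x)=0$, the indicatrix is unbounded and no longer describes the shape of the sections. Such points are not exceptional: a Baire typical convex surface is strictly convex and yet flat almost everywhere [5]. See [6, 7] for more on these matters. In this paper we ask what remains of Dupin's observation at flat points. We assume that $f$ is convex and superlinear, so that the sections are bounded, and we assume no smoothness.

Let $\beta_x(t)$ be the relative volume by which the cap of height $t$ at $x$ differs from a cap of an elliptic paraboloid (definition 2.2). This number is affinely invariant, so it does not see the size of the section. Our first result (theorem 3.1) says that it nevertheless governs that size. For almost every $x$, as $\varepsilon\to0^+$,

$$c\int_\varepsilon^1\beta_x(t)^2\frac{dt}t-O(1)\ \le\ \log\frac{\operatorname{vol}S_x(\varepsilon)}{\varepsilon^{d/2}}\ \le\ C\int_\varepsilon^1\beta_x(t)^2\frac{dt}t+O(1),\tag{1.1}$$

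where $c,C>0$ depend only on $d$. Thus, up to a null set, the Dupin indicatrix is bounded exactly where $\int_0^1\beta_x^2\,dt/t<\infty$. Moreover, at almost every point where $f$ exceeds its tangent plane by $|h|^{2+o(1)}$, flat or not, the sections are asymptotically ellipsoids along a set of heights of logarithmic density one.

Our second result (theorem 4.1) concerns the *affine Dupin indicatrix*, obtained by replacing the factor $\sqrt{2t}$ with arbitrary linear maps. At almost every exposed point where it exists, it is a centred ellipsoid. The equivalences of [4] also carry over to the affine setting at almost every exposed point.

Square functions have long been used to detect derivatives and tangents; see Stein and Zygmund [8], Dorronsoro [9], and Bishop and Jones [10]. For $d=1$, (1.1) is a statement about the measure $f''$, and is close to results of Carleson [11] and of González and Nicolau [12]. These theories work with Euclidean balls, whereas for $d\ge2$ the sections may become arbitrarily elongated. Analysis on sections was developed by Caffarelli and Gutiérrez [13] under a doubling condition on the Monge–Ampère measure, which is not available here. We know of no earlier form of (1.1) for $d\ge2$. Theorem 4.1 uses the principle that unique tangents are homogeneous (cf. Mattila [14]), and may be viewed as an infinitesimal relative of the characterizations of ellipsoids by centroids of sections [15].

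## 2. AFFINE SECOND EPI DERIVATIVES

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, $f(x)/|x|\to\infty$ as $|x|\to\infty$, and $G$ is the graph of $\partial f$. We write $B$ for the closed unit ball, $B(z,r)=z+rB$, and $|X|$ for outer Lebesgue measure. Convex bodies are compact and have interior points. Unless otherwise stated, $c,C$ are positive constants depending only on $d$. Standard facts on epi convergence of convex functions are taken from [16].

For $p=(x,y)\in G$ and $t>0$ let

$$D_p(h)=f(x+h)-f(x)-\langle y,h\rangle,\qquad S_p(t)=\{D_p\le t\},\qquad S_p^*(t)=\{D_p^*\le t\}=\partial_tf(x)-y.$$

Where $f$ is differentiable we use the index $x$ instead of $p$. Convexity gives

$$\lambda S_p(t)\subset S_p(\lambda t)\subset S_p(t)\qquad(0<\lambda\le1),\tag{2.1}$$

$$t\,S_p(t)^\circ\subset S_p^*(t)\subset 2t\,S_p(t)^\circ.\tag{2.2}$$

A point of differentiability $x$ is *exposed* if $D_x(h)>0$ for all $h\neq0$. Its sections then shrink to $\{0\}$.

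*Definition 2.1.* A convex body is an *affine Dupin indicatrix* of $f$ at $p$ if it is the Hausdorff limit of $T_t^{-1}S_p(t)$ as $t\to0^+$, for some $T_t\in GL(d)$. A *dual affine indicatrix* is defined in the same way from $S_p^*(t)$. A function $q$ is an *affine second epi derivative* at $p$ if $t^{-1}D_p\circ T_t$ epi converges to $q$ for some $T_t\in GL(d)$, and $\{q\le1\}$ is a convex body.

In the last case $\{q\le1\}$ is an affine Dupin indicatrix. The choice $T_t=\sqrt{2t}\,I$ leads back to the setting of [4].

*Definition 2.2.* Let

$$\beta_p(t)=\inf_P\frac{\int|(t-D_p)_+-P_+|}{\int(t-D_p)_+},$$

where $P$ runs over the quadratic polynomials with negative definite Hessian. Further let

$$A_p(s,t)=\int_s^t\beta_p(u)^2\,\frac{du}u,\qquad \Lambda_p(t)=\log\frac{|S_p(t)|}{t^{d/2}}.$$

The function $\beta$ is upper semicontinuous, and $0\le\beta\le1$.

*Remark 1.* Given $\sigma>0$, $T\in GL(d)$ and $x_0,y_0\in\mathbb R^d$, we may *normalize* $f$ by passing to

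$$\tilde f(u)=\sigma^{-1}\big(f(x_0+\sqrt\sigma\,Tu)-\langle y_0,\sqrt\sigma\,Tu\rangle\big)+\text{const}.$$

A point $\tilde p=(u,v)$ of the new graph corresponds to $p=(x_0+\sqrt\sigma\,Tu,\ y_0+\sqrt\sigma\,T^{-\top}v)$, and

$$\beta_{\tilde p}(t)=\beta_p(\sigma t),\qquad \sqrt\sigma\,T\,S_{\tilde p}(t)=S_p(\sigma t).$$

*Remark 2.* At an exposed point, the small sections depend only on the germ of $f$. Every convex function on an open set agrees locally with a superlinear one. So, at exposed points, theorems 3.1 and 4.1 apply to the small sections of any convex function.

LEMMA 2.3. For every $\delta\in(0,1)$ there is $\beta_0=\beta_0(\delta,d)>0$ with the following property. If $\beta_p(t)\le\beta_0$, then some $T\in GL(d)$ satisfies

$$(1-\delta)B\subset T^{-1}S_p(t)\subset(1+\delta)B,\qquad \big|t^{-1}D_p(Th)-|h|^2\big|\le\delta\quad(|h|\le1-\delta).$$

*Proof.* Consider a sequence of functions, points and heights along which $\beta\to0$. Write nearly optimal polynomials as $P_n(T_nh)=a_nt_n(1-|h-h_n|^2)$ with $a_n>0$. The convex bodies

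$$K_n=\Big\{(h-h_n,s):0\le s\le\frac{t_n-D_{p_n}(T_nh)}{a_nt_n}\Big\}$$

converge to $K=\{(h,s):0\le s\le1-|h|^2\}$ in the symmetric difference metric, hence in the Hausdorff metric [17]. Since $(-h_n,1/a_n)$ is a highest point of $K_n$, it tends to $(0,1)$. Therefore $T_n^{-1}S_{p_n}(t_n)\to B$, and $t_n^{-1}D_{p_n}(T_nh)\to|h|^2$ locally uniformly in the interior of $B$. ■

We use Vitali's lemma in the following form. A family of balls with bounded radii has a countable disjoint subfamily $B(z_i,r_i)$ such that every member $B(z,r)$ lies in some $B(z_i,5r_i)$ with $r\le2r_i$.

We also fix an even smooth function $\chi\ge0$ supported in $B$ with $\int\chi=1$. For any kernel $a$ we put $a_r=r^{-d}a(\cdot/r)$.

## 3. THE SQUARE FUNCTION

THEOREM 3.1. There are $c,C>0$, depending only on $d$, with the following property. Let $f:\mathbb R^d\to\mathbb R$ be convex and superlinear. Then for almost every $x$ there is $C_x<\infty$ such that

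$$c\,A_x(t,1)-C_x\le\Lambda_x(t)\le C\,A_x(t,1)+C_x\qquad(0<t\le1).\tag{3.1}$$

For the first inequality we use a Euclidean estimate until the Hessian begins to degenerate. At that scale the graph $G$ admits a cheaper covering, and we start again in new coordinates.

A *box of size* $t$ is a set

$$\mathcal B=(x_0+\sqrt t\,TB)\times(y_0+\sqrt t\,T^{-\top}B),\qquad T\in GL(d).$$

Two points $p=(x,y)$ and $p'=(x',y')$ of $G\cap\mathcal B$ satisfy

$$D_p(x'-x)\le\langle x'-x,y'-y\rangle\le4t.\tag{3.2}$$

Countably many boxes $\mathcal B_i$ of sizes $t_i$ are said to *cover* $\mathcal E\subset G\times(0,\infty)$ if for every $(p,t)\in\mathcal E$ there is $i$ with $p\in\mathcal B_i$ and $t\le t_i$. Let $\mathcal H(\mathcal E)$ be the infimum of $\sum t_i^{d/2}$ over all covers. This set function is countably subadditive. The normalization of remark 1 maps boxes to boxes and divides their sizes by $\sigma$. Every box can be normalized to $B\times B$.

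Let $\psi=(f+\frac12|\cdot|^2)^*$. Then $\psi$ is of class $C^{1,1}$ with $0\le\nabla^2\psi\le I$. Minty's parametrization

$$p(z)=(\nabla\psi(z),\,z-\nabla\psi(z))$$

is a bijection of $\mathbb R^d$ onto $G$ with 1-Lipschitz components (see [16]). In particular, $p(B(z,r))$ lies in a box of size $r^2$. Put

$$\alpha(z,r)=\min_P\ r^{-d-2}\int_{B(z,r)}|\psi-P|,$$

where $P$ runs over the polynomials of degree at most two with $0\le\nabla^2P\le I$. The following is a form of Dorronsoro's estimate [9].

LEMMA 3.2. $\displaystyle\int_{3B}\int_0^2\alpha(z,r)^2\,\frac{dr}r\,dz\le C$.

*Proof.* Let $u$ be the product of $\psi-\psi(0)-\langle\nabla\psi(0),\cdot\rangle$ with a fixed smooth cut-off function equal to 1 on $6B$. Then $\|\nabla^2u\|_2\le C$. Put

$$E(z,r,w)=u(z+rw)-u(z)-r\langle\nabla u(z),w\rangle-\tfrac12r^2\langle(\nabla^2u*\chi_r)(z)w,w\rangle.$$

For $z\in3B$ and $r\le2$ the matrix $(\nabla^2u*\chi_r)(z)$ lies between $0$ and $I$. Hence $\alpha(z,r)^2\le Cr^{-4}\int_BE^2\,dw$. For $w\in B$, the Fourier transform of $E$ in $z$ is bounded by $C\min(|r\xi|^3,|r\xi|)\,|\hat u(\xi)|$. By Plancherel's theorem, the integral in question is at most $C\int|\xi|^4|\hat u|^2\le C$. ■

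LEMMA 3.3. Let $0<\eta<1/4$ and $\theta=\eta^3/64$. There is $C_\eta$, depending only on $\eta$ and $d$, such that for all $z,r$ at least one of the following holds:

(a) $\beta_{p(z)}(\theta r^2)\le C_\eta\,\alpha(z,r)$;

(b) $\mathcal H\big(p(B(z,r))\times(0,\eta r^2]\big)\le C\eta^{1/2}r^d$.

*Proof.* (1) Normalizing with $T=I$, we may assume $z=0$, $r=1$, $p(0)=(0,0)$ and $f(0)=0$. Then $\psi(0)=0$ and $\nabla\psi(0)=0$. Let $P$ realize $\alpha=\alpha(0,1)$, and put $M=\nabla^2P$, $P_0(w)=\frac12\langle Mw,w\rangle$ and $\delta=\theta/8$.

The gradient of $\psi-P$ is 1-Lipschitz. By Arzelà–Ascoli, there is $\alpha_0(\eta,d)>0$ such that $\alpha\le\alpha_0$ implies $|\psi-P|+|\nabla\psi-\nabla P|\le\delta$ on $B$. If $\alpha>\alpha_0$, then (a) holds because $\beta\le1$. So we may assume that on $B$

$$|P-P_0|\le\delta,\qquad|\psi-P_0|\le2\delta,\qquad|\nabla\psi(w)-Mw|\le2\delta.\tag{3.3}$$

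(2) Suppose $M$ has an eigenvalue outside $[\eta,1-\eta]$. Take a corresponding eigenvector as the first coordinate direction, and write $w=(w_1,w')$. Cover $B$ by $C\eta^{-(d-1)/2}$ sets $\{w\in B:|w'-w_j'|\le\sqrt\eta\}$.

On each of them, by (3.3), the coordinates $x',y'$ of $p(w)$ vary by at most $C\sqrt\eta$. One of $x_1,y_1$ varies by at most $C\eta$, and the other by at most $C$. So the image lies in a box of size $C\eta\ge\eta$, with $T=\operatorname{diag}(\eta^{\pm1/2},1,\dots,1)$. Summing gives (b).

(3) Suppose $\eta I\le M\le(1-\eta)I$, and let $V=\frac\eta4B$. For $x\in V$ and $\varphi\in\{\psi,P,P_0\}$, the concave function $\langle x,\cdot\rangle-\varphi$ is at least $-2\delta$ at $0$ and at most $2\delta-\eta/4$ on $\partial B$. It therefore attains its maximum inside $B$. Consequently $V\subset\nabla\psi(B)\cap\nabla P(B)$. Moreover, on $V$ the functions

$$f=\psi^*-\tfrac12|\cdot|^2,\qquad g=P^*-\tfrac12|\cdot|^2$$

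are within $2\delta$ of $\frac12\langle(M^{-1}-I)x,x\rangle$.

Here $\eta I\le M^{-1}-I\le\eta^{-1}I$, so this form is at least $2\theta$ on $\partial V$. Hence $(\theta-f)_+$ and $(\theta-g)_+$ vanish outside $V$, and $\int(\theta-f)_+\ge c_\eta>0$. Fenchel's inequality gives

$$(\psi^*-P^*)(\nabla\psi(w))\le(P-\psi)(w),\qquad(P^*-\psi^*)(\nabla P(w))\le(\psi-P)(w).$$

Both gradient maps are 1-Lipschitz, so the area formula yields $\int_V|f-g|\le\int_B|\psi-P|=\alpha$. Using the polynomial $\theta-g$ in definition 2.2, we obtain (a). ■

LEMMA 3.4. There is $L=L(d)$ such that, for every box $\mathcal B$ of size $\sigma$,

$$\mathcal H\big(\{(p,t):p\in G\cap\mathcal B,\ t\le\sigma,\ A_p(t,\sigma)\ge L\}\big)\le\tfrac12\sigma^{d/2}.$$

*Proof.* We may assume $\mathcal B=B\times B$ and $\sigma=1$. We choose $\eta$ first, and then $L>\log(1/\theta)$. Every pair $(p(z),t)$ in the set has $z\in2B$ and $t<\theta$.

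Consider first the pairs for which (b) holds at $(z,r)$ for some $r\in[\sqrt{t/\theta},1]$. Apply Vitali's lemma to the corresponding balls $B(z,r/5)$. We obtain $(z_i,r_i)$ satisfying (b), with $\sum r_i^d\le C$, such that each of our pairs has $z\in B(z_i,r_i)$ and $t\le4\theta r_i^2\le\eta r_i^2$ for some $i$. These pairs contribute at most $C\eta^{1/2}$ to $\mathcal H$. Fix $\eta$ so that this is at most $1/4$.

For every other pair, (a) gives

$$L\le\log(1/\theta)+2C_\eta^2\int_{\sqrt{t/\theta}}^1\alpha(z,r)^2\,\frac{dr}r.$$

Now $\alpha(z,r)\le2^{d+2}\alpha(z',2r)$ whenever $|z'-z|\le r$. Hence $B(z,\sqrt t)$ lies in

$$Z=\Big\{z'\in3B:\int_0^2\alpha(z',r)^2\,\frac{dr}r\ge L'\Big\},$$

where $L'=L'(L,d)\to\infty$ as $L\to\infty$. Vitali's lemma, applied to these balls, provides a cover by boxes of sizes $25t_i$ with $\sum t_i^{d/2}\le C|Z|$. By lemma 3.2, $|Z|\le C/L'$. So these pairs also contribute at most $1/4$ when $L$ is large. ■

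*Proof of the first inequality in* (3.1). (1) Fix a box $\mathcal B_0$ of size 1, and let

$$\mathcal E_n=\{(p,t):p\in G\cap\mathcal B_0,\ t\le1,\ A_p(t,1)\ge nL\}.$$

We claim that

$$\mathcal H(\mathcal E_n)\le2^{-n}.\tag{3.4}$$

This is clear for $n=0$. Let boxes $\mathcal B_i$ of sizes $t_i$ cover $\mathcal E_n$, and let $(p,t)\in\mathcal E_{n+1}$. Choose $s\in(t,1]$ with $A_p(s,1)=nL$. For some $i$ we have $p\in\mathcal B_i$ and $s\le t_i$, and then $A_p(t,t_i)\ge L$. Lemma 3.4 gives $\mathcal H(\mathcal E_{n+1})\le\frac12\sum t_i^{d/2}$, which proves (3.4).

(2) Let $\mathcal B$ be a box of size $\sigma$, and let $\lambda\in\mathbb R$. Consider the pairs $(p,t)$ with $p=(x,y)\in G\cap\mathcal B$, $t\le\sigma$ and $\Lambda_p(t)\le\lambda$. We show that their points $x$ fill a set of measure at most $Ce^\lambda\sigma^{d/2}$.

Normalize $\mathcal B$, and apply Vitali's lemma to the balls $B(z,\sqrt{t/\sigma})\subset3B$ about the Minty parameters of these pairs. This selects pairs $(p_j,t_j)$ with $\sum t_j^{d/2}\le C\sigma^{d/2}$. In the original coordinates, every $p$ under consideration shares a box of size $25t_j$ with some $p_j$. By (3.2) and (2.1), $x\in x_j+100\,S_{p_j}(t_j)$. This set has measure at most $100^de^\lambda t_j^{d/2}$, as required.

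(3) By (1) and (2), the set

$$X_{n,\lambda}=\{x:\Lambda_p(t)\le\lambda\text{ for some }(p,t)\in\mathcal E_n\text{ with }p=(x,y)\}$$

satisfies $|X_{n,\lambda}|\le C2^{-n}e^\lambda$.

Consider the points $x$ with $(x,\nabla f(x))\in\mathcal B_0$. Taking $n=0$ and $\lambda\to-\infty$ shows that $\inf_{t\le1}\Lambda_x(t)>-\infty$ for almost all of them. Since $e^{1/2}<2$, almost all of them also lie in only finitely many sets $X_{n,n/2}$. For such $x$ we have $\Lambda_x(t)>n/2$ whenever $n=\lfloor A_x(t,1)/L\rfloor$ is large. This gives the inequality with $c=1/(2L)$. Countably many boxes $\mathcal B_0$ exhaust $G$. ■

We turn to the second inequality. The point is that the rescaled sections can only rarely change by a definite amount while $A$ hardly grows. For a point of differentiability $x$ let

$$W_x(t)=t^{-1/2}\big(S_x(t)-S_x(t)\big),$$

and let $\kappa_x(t)$ be the least $\kappa\ge1$ with $\kappa^{-1}B\subset W_x(t)\subset\kappa B$. By (2.1), $\kappa_x$ changes by a factor of at most 2 when $t$ changes by a factor of at most 4. For a positive definite matrix $H$ put $\kappa(H)=\max(\|H\|,\|H^{-1}\|)^{1/2}$. We fix

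$$K_0=2\sqrt d,\qquad K=32K_0,\qquad\delta_0=(8K_0)^{-2},\qquad\rho=\frac1{400K},\qquad r_k=\rho2^{-k},$$

and define

$$m(x,r)=\tfrac18\nabla^2(f*\chi_r*\chi_r)(x).$$

LEMMA 3.5. There is $\eta_0(d)>0$ such that, if $\kappa_x(4^{-k})\le2K$ and $A_x(4^{-k},4^{1-k})\le\eta_0$, then:

(a) $D_x\le4^{-k}/8$ on $3r_kB$;

(b) $\kappa_{x'}(4^{-k})\le64K$ at every point of differentiability $x'\in B(x,r_k)$;

(c) there is a positive definite $H$ such that $\|m(\cdot,r_k)-H\|\le\delta_0$ on $B(x,r_k)$, and $\kappa(H)$ is within a factor 4 of both $\kappa_x(4^{-k})$ and $\kappa_x(4^{1-k})$.

*Proof.* Choose $t\in[4^{-k},4^{1-k}]$ with $\beta_x(t)^2\le\eta_0$. Then $\kappa_x(t)\le4K$. Take $T$ from lemma 2.3, with $\delta=\delta(d)$ small, and put $H=\frac t4(TT^\top)^{-1}$. Then $H^{-1/2}B=2t^{-1/2}TB$, and

$$\tfrac12H^{-1/2}B\subset W_x(t)\subset2H^{-1/2}B.\tag{3.5}$$

This gives the assertion on $\kappa(H)$. It also gives $TB\supset\frac{\sqrt t}{16K}B$, whence $3r_kB\subset\frac18TB$. On the latter set, $D_x\le(\frac1{64}+\delta)t$ and $|D_x(h)-4\langle Hh,h\rangle|\le\delta t$. The first bound proves (a). The second gives $\|m(\cdot,r_k)-H\|\le C\delta t/r_k^2\le\delta_0$ on $B(x,r_k)$.

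Finally, uniform convergence of convex functions to a smooth limit entails convergence of subgradients in the interior. So for $x'\in x+\frac18TB$, the function $t^{-1}D_{x'}(Th)$ is uniformly close to $|h|^2$ on $\frac12B$. Hence $\frac18TB\subset S_{x'}(t/16)\subset\frac12TB$, and $W_{x'}(t/16)$ also satisfies (3.5). Thus $\kappa_{x'}(t/16)\le16K$, and (b) follows. ■

Let $0<\eta\le\eta_0$. Let $Q_0$ be a half-open cube of diameter $\rho$, and let $X\subset Q_0$ be a set of points of differentiability with $\kappa_x(1)\le K_0$. For a dyadic subcube $Q$ of generation $k\ge1$, call $x\in X\cap Q$ a *witness* if $A_x(4^{-k},1)<\eta$. We say that $Q$ is of *type I* if it has no witness, and of *type II* if it has a witness with $\kappa_x(4^{-k})>K$. The maximal cubes which are of either type are the *stopping cubes*. Let $k(x)$ be the generation of the stopping cube containing $x$, with $k(x)=\infty$ if there is none.

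LEMMA 3.6. (a) For $x\in X$ and $t\in(0,1]$ with $t\ge4^{-k(x)}$, we have $\kappa_x(t)\le128K$.

(b) The stopping cubes of type II have total measure at most $C\eta|Q_0|$, with $C$ independent of $\eta$.

*Proof.* (1) For $1\le k<k(x)$, the cube of generation $k$ containing $x$ has a witness at which $\kappa(4^{-k})\le K$. Lemma 3.5(b) gives $\kappa_x(4^{-k})\le64K$. This bound also holds for $k=0$, and (a) follows.

(2) Let $U$ be a union of finitely many stopping cubes $Q_i$ of type II. Let $k_i$ be their generations, $s_i=r_{k_i}$ their diameters, and $x_i$ witnesses with $\kappa_{x_i}(4^{-k_i})>K$. Each $x_i$ is also a witness for the ancestors of $Q_i$ of generation at least 1. By maximality, $\kappa_{x_i}\le2K$ on $[4^{-k_i},1]$. So lemma 3.5 applies to $x_i$ for $1\le k\le k_i$.

The matrices $H,H'$ obtained for $k=1$ and $k=k_i$ satisfy $\kappa(H)\le4K_0$ and $\kappa(H')>8K_0$. Hence $\|H-H'\|\ge3\delta_0$, and there are matrices $N_i$ of Frobenius norm 1 with

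$$\int_{Q_i}\langle N_i,\ m(x,s_i)-m(x,r_1)\rangle\,dx\ge\delta_0|Q_i|.\tag{3.6}$$

(3) The kernels $a^j=\partial_j\chi$ and $b^j(w)=w_j\chi(w)$ are odd, and

$$-r\partial_r(\chi_r*\chi_r)=2\sum_ja_r^j*b_r^j.$$

Put $v_j(z,r)=\nabla^2(f*a_r^j)(z)$, $g=\sum_iN_i1_{Q_i}$ and $g^r=\sum_{s_i\le r}N_i1_{Q_i}$. Summing (3.6), we obtain

$$\delta_0|U|\le\sum_j\int_0^{r_1}\!\!\int|v_j(z,r)|\,|(b_r^j*g^r)(z)|\,dz\,\frac{dr}r.\tag{3.7}$$

By Plancherel's theorem, $\int_0^\infty\|b_r^j*g\|_2^2\,dr/r\le C|U|$. The function $b_r^j*(g-g^r)$ is bounded by $C$, and it is supported within distance $r$ of the boundaries of the cubes with $s_i>r$. Its squared $L^2$ norm is therefore at most $C\sum_{s_i>r}rs_i^{d-1}$. Consequently

$$\int_0^{r_1}\|b_r^j*g^r\|_2^2\,\frac{dr}r\le C|U|.\tag{3.8}$$

(4) We claim that

$$|v_j(z,r)|\le C\beta_{x_i}(r^2/\rho^2)\qquad\text{if } s_i\le r\le r_1\text{ and }|z-x_i|\le2r.\tag{3.9}$$

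Put $t=r^2/\rho^2$ and $\varphi=t-D_{x_i}$. Lemma 3.5(a), used with $4^{-k-1}<t\le4^{-k}$, shows that $t/2\le\varphi\le t$ on $B'=3rB$. Adding a quadratic polynomial to $f$ does not change $v_j$. So

$$|v_j(z,r)|\le Cr^{-d-2}\inf_{\deg P'\le2}\int_{B'}|\varphi-P'|.$$

Let $P$ be any polynomial admitted in definition 2.2. If $0\le P\le2t$ on at least half of $B'$, then $|P|\le Ct$ on $B'$ by the Remez inequality, and so $|\varphi-P|\le C|\varphi-P_+|$ there. Otherwise $|\varphi-P_+|\ge t/2$ on half of $B'$, and we take $P'=0$. In both cases the infimum is at most $C\int|\varphi_+-P_+|$. Since $\int\varphi_+\le t|S_{x_i}(t)|\le Cr^{d+2}$, we get (3.9).

(5) The integrand in (3.7) vanishes unless

$$r\ge r(z):=\min_i\max\big(s_i,\tfrac12|z-x_i|\big).$$

For fixed $z$, use (3.9) with an index attaining this minimum. If $r(z)\le r_1$, it gives

$$\int_{r(z)}^{r_1}|v_j(z,r)|^2\,\frac{dr}r\le CA_{x_i}(4^{-k_i},1)\le C\eta.$$

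These points $z$ fill a set of measure at most $C|Q_0|$. By (3.7), (3.8) and the Cauchy–Schwarz inequality, $|U|\le C(\eta|Q_0||U|)^{1/2}$. This proves (b). ■

*Proof of the second inequality in* (3.1). (1) A *cell* consists of a height $\sigma$, a map $T\in GL(d)$, a translate $\Pi$ of $\sqrt\sigma\,TQ_0$, and a set $X\subset\Pi$ of points of differentiability satisfying

$$K_0^{-1}B\subset T^{-1}W_x(\sigma)\subset K_0B.$$

We call $|\Pi|$ its volume. By John's theorem, countably many cells of height 1 contain all points of differentiability.

Normalize a cell and apply lemma 3.6. Let $Q$ be a stopping cube of generation $k$. By part (a), the symmetric bodies $W_x(4^{-k})$, $x\in X\cap Q$, belong to a compact family depending only on $d$. So there is a finite set $\mathcal T\subset GL(d)$, depending only on $d$, such that each of these bodies lies between $K_0^{-1}T'B$ and $K_0T'B$ for some $T'\in\mathcal T$.

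Split $X\cap Q$ according to $T'$, and cover $Q$ by at most $C$ disjoint translates of $2^{-k}T'Q_0$. This distributes $X\cap Q$ among cells of total volume at most $C|Q|$. Transported back to the original coordinates, they have height $4^{-k}\sigma$. We call them *children* of the given cell, and assign them the type of $Q$. For some $C_1=C_1(d)$, the children of type I have total volume at most $C_1|\Pi|$, and those of type II at most $C_1\eta|\Pi|$.

(2) Fix $\eta\le\min(\eta_0,1)$ with $2C_1\sqrt\eta\le1/2$, and iterate the construction from a cell of height 1. Consider the descendants of generation $n$ which are reached by at least $n/2$ steps of type II. Their total volume is at most $(2C_1\sqrt\eta)^n|\Pi|\le2^{-n}|\Pi|$. So almost every $x$ belongs to only finitely many such descendants.

Let $1=\sigma_0>\sigma_1>\cdots$ be the finite or infinite sequence of heights of the cells of such a point. Given $t\le1$, let $n$ be the last index with $\sigma_n\ge t$. By lemma 3.6(a),

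$$\Lambda_x(t)\le\log|W_x(t)|\le\log|W_x(1)|+C(n+1).$$

Each step of type I satisfies $A_x(\sigma_{j+1},\sigma_j)\ge\eta$. Hence $A_x(t,1)\ge\eta n/2$ once $n$ exceeds a bound depending on $x$. The two estimates complete the proof of theorem 3.1. ■

## 4. THE AFFINE DUPIN INDICATRIX

Let $S$ be a convex body containing $0$, with centroid $b$. Its *eccentricity* is

$$\operatorname{ecc}S=\min\{a\ge0:-b\in a(S-b)\}\in[0,1].$$

It is continuous and invariant under $GL(d)$. We call $S$ *$M$-balanced* if $-S\subset MS$. We use Minkowski's classical inclusion

$$S-S\subset(d+1)(S-b).\tag{4.1}$$

If $\operatorname{ecc}S\le a<1$, then $(1-a)(S-b)\subset S$, so $S$ is $\frac{d+1}{1-a}$-balanced. Conversely, an $M$-balanced body contains $-b/M$, and so has eccentricity at most $M/(M+1)$.

THEOREM 4.1. Let $f:\mathbb R^d\to\mathbb R$ be convex and superlinear. At almost every exposed point $x$ the following are equivalent:

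(i) $f$ has an affine Dupin indicatrix;

(ii) $f$ has a dual affine indicatrix;

(iii) $f$ has an affine second epi derivative;

(iv) $\operatorname{ecc}S_x(t)$ has a limit as $t\to0^+$;

(v) $\beta_x(t)\to0$ as $t\to0^+$;

(vi) there are $T_t\in GL(d)$ such that, locally uniformly in $h\in\mathbb R^d$,

$$f(x+T_th)=f(x)+\langle\nabla f(x),T_th\rangle+t\big(|h|^2+o(1)\big).\tag{4.2}$$

In this case both indicatrices are ellipsoids centred at the origin.

We need four lemmas. A point $z$ is *$N$-deep* in a convex body $\Sigma$ if $z+N^{-1}(\Sigma-\Sigma)\subset\Sigma$.

LEMMA 4.2. If a point of $x'+S_{x'}(t)$ is $N$-deep in $\Sigma=x+S_x(t)$, then

$$x+S_x(\lambda t)\subset x'+S_{x'}\big((2N+2)\lambda t\big)\qquad(\lambda\ge1).$$

*Proof.* Let $z$ be that point. The affine function $\ell(w)=D_x(w-x)-D_{x'}(w-x')$ satisfies $\ell\le t$ on $\Sigma$ and $\ell(z)\ge-t$. So its linear part is at most $2Nt$ in absolute value on $\Sigma-\Sigma$. For $w\in x+S_x(\lambda t)$, (2.1) gives $w-z\in\lambda(\Sigma-\Sigma)$. Hence $D_{x'}(w-x')\le\lambda t+t+2N\lambda t$. ■

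The next lemma is a quantitative relative of Larman's theorem that the relative boundaries of faces form a null set [18]. Its proof uses the cap covering idea of [19].

LEMMA 4.3. Let $X$ be a bounded set of points of differentiability. There is $C'=C'(f,X)$ such that, for all $t\le1$ and $M\ge1$,

$$|\{x\in X:S_x(t)\text{ is not }M\text{-balanced}\}|\le C'/M.$$

*Proof.* Let the *core* of $x$ be the body $x+S_x(t)$ shrunk by the factor $1/2$ about its centroid. By (4.1), its points are $2(d+1)$-deep in $x+S_x(t)$. By superlinearity, all cores lie in a bounded set independent of $t$.

Choose a maximal family of points $x_i\in X$ with disjoint cores. Put $C_2=4d+6$ and $\Sigma_i=x_i+S_{x_i}(C_2t)$. Then $\sum|\Sigma_i|$ is bounded independently of $t$. The core of any $x\in X$ meets that of some $x_i$, and lemma 4.2 gives

$$x+S_x(t)\subset\Sigma_i\subset x+C_2^2S_x(t).$$

If $x$ is $N$-deep in $\Sigma_i$, it follows that $-S_x(t)\subset\Sigma_i-\Sigma_i\subset NC_2^2S_x(t)$.

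For $N>d+1$, the copy of $\Sigma_i$ shrunk by the factor $1-(d+1)/N$ about its centroid consists of $N$-deep points. So, for every $N$, the points of $\Sigma_i$ which are not $N$-deep have measure at most $d(d+1)|\Sigma_i|/N$. Take $N=M/C_2^2$ and sum over $i$. ■

In the next two lemmas, $D$ and $S$ refer to the function $F$.

LEMMA 4.4. Let $F:\mathbb R^d\to[0,\infty]$ be closed and convex, with $F(0)=0$ and with $\{F\le1\}$ a bounded neighbourhood of $0$. Suppose that, for some $M\ge1$,

$$D_x(-h/M)\le D_x(h)\qquad(h\in\mathbb R^d)\tag{4.3}$$

at all points of differentiability $x\in\operatorname{int}\operatorname{dom}F$. Then $F$ is finite, differentiable, strictly convex and superlinear. Moreover, for some $\gamma>1$ and $c_0>0$,

$$D_x(sh)\ge c_0s^\gamma D_x(h)\qquad(x,h\in\mathbb R^d,\ s\ge1).\tag{4.4}$$

*Proof.* Taking $h=-x$ shows that $(1+1/M)x\in\operatorname{dom}F$ for a dense set of $x\in\operatorname{dom}F$. Hence $F$ is finite.

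Now fix any $x$, and let $y$ be a point of $\partial F(x)$ exposed by a vector $h$. Then $y$ is a limit of gradients, so (4.3) holds for $D_{(x,y)}$. As $D_{(x,y)}(sh)=o(s)$ for $s\to0^+$, also $D_{(x,y)}(-sh)=o(s)$. Thus $\langle\cdot,h\rangle$ is constant on $\partial F(x)$, and $\partial F(x)=\{y\}$.

Put $\varphi(s)=D_x(sh)$. The inequality $D_{x+h}(2Mh)\ge D_{x+h}(-2h)$ gives

$$\varphi(2M+1)\ge\varphi(-1)+(2M+2)\varphi'(1)\ge(2M+2)\varphi(1).$$

Iteration proves (4.4), and the case $x=0$ shows that $F$ is superlinear. A segment on which $F$ is affine would therefore extend to a maximal bounded one, contradicting (4.3) at an endpoint. ■

LEMMA 4.5. Let $F:\mathbb R^d\to\mathbb R$ be differentiable, strictly convex and superlinear. If all its sections $S_x(t)$ have the same eccentricity $a$, then $F$ is a quadratic polynomial.

*Proof.* (1) We may assume $F\ge F(0)=0$. Since $a<1$, the sections are uniformly balanced. So (4.3) and (4.4) hold. The conjugate $F^*$ is finite and differentiable. With $x=\nabla F^*(y)$, let

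$$V(y,t)=\int\big(t-F(w)-F^*(y)+\langle y,w\rangle\big)_+\,dw=\int(t-D_x)_+.$$

If $b$ denotes the centroid of $S_x(t)$, then

$$\nabla_yV(y,t)=|S_x(t)|\,b,\qquad 0<V(y,t)\le t|S_x(t)|.\tag{4.5}$$

(2) We show that $a=0$. For $t=1$ the integrand is supported where $F(w)\le1+|y||w|$. So (4.4) gives $V(y,1)=O(|y|^N)$ at infinity, for some $N>0$. Also $F^*(y)\ge|y|-\max_BF$. Hence, for $R\ge1$, the function

$$\log V(y,1)-(N+1)\log\big(R+F^*(y)\big)$$

attains a maximum. At a maximum point, (4.5) gives $b=\mu x$ with $0<\mu\le(N+1)/(R+F^*(y))$.

Since $D_x(-x)=F^*(y)$, (4.4) shows that $-x\in sS_x(1)$ for $s=(1+F^*(y)/c_0)^{1/\gamma}$. By (4.1),

$$a\le(d+1)\mu s\le(d+1)(N+1)\sup_{u\ge0}\frac{(1+u/c_0)^{1/\gamma}}{R+u}.$$

The right side tends to $0$ as $R\to\infty$.

(3) By (4.5), $V$ does not depend on $y$. Integrating against $e^{-t}dt$ gives

$$F^*(y)=\log\int e^{\langle y,w\rangle-F(w)}\,dw+\text{const}.$$

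So $F^*$ is smooth with positive definite Hessian, and hence so is $F$. As $t\to0^+$, the ratio $V(y,t)/t^{1+d/2}$ tends to a dimensional constant times $(\det\nabla^2F(x))^{-1/2}$. This determinant is therefore constant. By the theorem of Jörgens, Calabi and Pogorelov [20], a smooth convex function on $\mathbb R^d$ with constant positive Hessian determinant is quadratic. ■

*Proof of theorem 4.1.* (1) Condition (vi) implies all the others. Indeed, using conjugation for the second limit, it gives

$$T_t^{-1}S_x(t)\to B,\qquad\frac1{2t}\,T_t^\top\big(\partial_tf(x)-\nabla f(x)\big)\to B.$$

Any other normalization with a convex body as limit produces a linear image of $B$. Each of (i), (iii) and (v) implies (iv), the last by lemma 2.3. Condition (ii) implies that $\operatorname{ecc}S_x^*(t)$ converges. It thus suffices to derive (vi), almost everywhere, from the convergence of one of the two eccentricities. Call the limit $a(x)$.

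By (2.2), if one of $S_x(t)$, $S_x^*(t)$ is $M$-balanced, the other is $2M$-balanced. Lemma 4.3 and Fatou's lemma therefore show that $a(x)<1$ almost everywhere. By the theorems of Egorov and Lusin, we may restrict ourselves to a compact set $X$ of exposed points on which the convergence is uniform, $a$ is continuous, and $S_x(t)$ is $M$-balanced for all $t\le t_0$.

(2) We show that, for almost every $x\in X$,

$$|(x+S_x(t))\setminus X|=o(|S_x(t)|).\tag{4.6}$$

Fix $\mu\in(0,1)$ and put $E(x,t)=x+\mu S_x(t)$. For $t\le t_0$, its points are $N$-deep in $x+S_x(t)$ with $N=(M+1)/(1-\mu)$. Suppose that $E(x,t)$ meets $E(x',t')$ and $t\le2t'\le t_0$. Lemma 4.2, used at height $2t'$, gives

$$E(x,t)\subset x'+(4N+4)S_{x'}(t').$$

Vitali's selection by decreasing dyadic ranges of heights now applies. Any family of these sets, with heights at most $t_0/2$, has a disjoint subfamily $E_i$ such that the union of the family has measure at most $C''\sum|E_i|$, where $C''=C''(d,M,\mu)$.

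Let $O\supset X$ be open and $\delta>0$. Consider the points with $|E(x,t)\setminus X|>\delta|E(x,t)|$ for arbitrarily small $t$. Being exposed, they are covered by such sets contained in $O$. So they have measure at most $C''|O\setminus X|/\delta$, which is arbitrarily small. Letting $\delta\to0$ and $\mu\to1$ along sequences proves (4.6).

(3) Let $x$ satisfy (4.6), and let $t_n\to0^+$. By John's theorem we can choose $T_n$ with

$$B\subset T_n^{-1}S_x(t_n)\subset M\sqrt d\,B.$$

Then $T_n\to0$. A subsequence of $F_n=t_n^{-1}D_x\circ T_n$ epi converges to a closed convex function $F\ge0$, with $F(0)=0$ and with $\{F\le1\}$ a bounded neighbourhood of $0$. The convergence is locally uniform on $\operatorname{int}\operatorname{dom}F$.

Let $u$ belong to this interior. For some $R\ge1$ and all large $n$, a fixed neighbourhood of $u$ lies in $T_n^{-1}S_x(Rt_n)\subset RM\sqrt d\,B$. By (4.6) there are $u_n\to u$ with $x_n=x+T_nu_n\in X$. If $F$ is differentiable at $u$, then $\nabla F_n(u_n)\to\nabla F(u)$. Consequently

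$$t_n^{-1}D_{x_n}\circ T_n\ \text{ epi converges to }\ F(u+\cdot)-F(u)-\langle\nabla F(u),\cdot\rangle.\tag{4.7}$$

We have $D_{x_n}(-h/M)\le D_{x_n}(h)$ whenever the right side is at most $t_0$. Applying this along recovery sequences in (4.7) shows that $F$ satisfies (4.3).

(4) By lemma 4.4, $F$ is finite, differentiable, strictly convex and superlinear, and so is $F^*$. Hence (4.7) holds for every $u$, locally uniformly, and the conjugates converge locally uniformly as well. The level sets of positive height converge in the Hausdorff metric.

Since $x_n\to x$ in $X$, all sections of $F$ have eccentricity $a(x)$. In the dual case this holds for $F^*$ instead. By lemma 4.5, $F$ is a positive definite quadratic form in either case.

Thus every sequence $t_n\to0^+$ has a subsequence along which $t_n^{-1}D_x$, composed with suitable linear maps, converges locally uniformly to $|\cdot|^2$. Choose $T_t$ to minimize, up to an error $t$, the distance of $t^{-1}D_x\circ T_t$ from $|\cdot|^2$ in a metric for this convergence. Then (4.2) holds. ■

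*Remark.* The normalizations in definition 2.1 are linear, so they keep track of the point of contact. We make no assertion about limits in which the sections may also be translated.

## 5. CONSEQUENCES

We continue to assume that $f$ is convex and superlinear.

PROPOSITION 5.1. For almost every $x$, the Dupin indicatrix is bounded, i.e. $\det\nabla^2f(x)>0$, if and only if $\int_0^1\beta_x(t)^2\,dt/t<\infty$.

*Proof.* At a point of second order differentiability, $e^{\Lambda_x(t)}$ tends to $2^{d/2}|B|(\det\nabla^2f(x))^{-1/2}$, interpreted as $+\infty$ at a flat point. Apply Alexandrov's theorem and theorem 3.1. ■

A set $E\subset(0,1]$ has *logarithmic density one* if $\int_{E\cap[\varepsilon,1]}dt/t\sim\log(1/\varepsilon)$ as $\varepsilon\to0^+$.

PROPOSITION 5.2. For almost every $x$ the following are equivalent:

(i) $D_x(h)=|h|^{2+o(1)}$ as $h\to0$;

(ii) $\beta_x(t)\to0$ along a set of logarithmic density one.

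Along that set, $T_t^{-1}S_x(t)\to B$ for suitable $T_t\in GL(d)$.

*Proof.* At a point of second order differentiability, $S_x(t)\supset c_x\sqrt t\,B$ for $t\le1$, with $c_x>0$. Put $R(t)=t^{-1/2}\max\{|h|:h\in S_x(t)\}$. By convexity, $e^{\Lambda_x(t)}$ lies between positive multiples of $R(t)$ and $R(t)^d$.

Now (i) means that $R(t)=t^{o(1)}$, and is thus equivalent to $\Lambda_x(t)=o(\log(1/t))$. By theorem 3.1, this amounts to $A_x(t,1)=o(\log(1/t))$. A bounded nonnegative function has means tending to zero exactly when it tends to zero along a set of density one. This gives the equivalence, and lemma 2.3 gives the last assertion. ■

On a bounded set, a finite convex function can always be approximated within $\varepsilon$ by the maximum of $O(\varepsilon^{-d/2})$ affine functions (cf. Dudley [21]). The exponent improves as soon as the caps stay away from paraboloids.

PROPOSITION 5.3. Let $X$ be bounded. Suppose that $\beta_p(t)\ge\delta>0$ for all $t\le1$ and all $p=(x,y)\in G$ with $x\in X$. Then $f$ is approximated within $\varepsilon$ on $X$ by the maximum of $O(\varepsilon^{-d/2+c\delta^2})$ affine minorants, where $c=c(d)>0$.

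*Proof.* Finitely many boxes $\mathcal B_0$ of size 1 contain these points $p$. For each such box, the pairs $(p,\varepsilon)$ belong to $\mathcal E_n$ with $n=\lfloor\delta^2L^{-1}\log(1/\varepsilon)\rfloor$. By (3.4), they are covered by boxes of sizes $t_i\ge\varepsilon$ with $\sum t_i^{d/2}\le2^{1-n}$.

Normalize the $i$th box and cover $2B$ by balls of radius $\frac12\sqrt{\varepsilon/t_i}$. Minty's parametrization then covers its part of $G$ by $C(t_i/\varepsilon)^{d/2}$ boxes of size $\varepsilon/4$. By (3.2), one affine minorant suffices for each of these. Their number is at most $C2^{-n}\varepsilon^{-d/2}$. ■

*Remark.* This should be compared with Crampon's theorem [22] that a strictly convex domain with a cocompact discrete group of projective automorphisms has maximal entropy only if it is an ellipsoid. Entropy and polyhedral approximation are related by [23]. Proposition 5.3 involves no group action.

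## 6. EXAMPLES

*Example 6.1.* The affine indicatrix may exist everywhere although almost every point is flat. There is a nonzero singular periodic measure $\mu\ge0$ on $\mathbb R$ such that $\mu(I)/\mu(I')\to1$, uniformly for adjacent intervals of equal length tending to $0$ (see [11, 24]). Let $\varphi''=\mu$ and $f(x)=\sum_i\varphi(x_i)$. Then $f$ is differentiable, strictly convex and superlinear, and its classical indicatrix is $\mathbb R^d$ almost everywhere.

The measures $\mu(x_i+r\,\cdot)/\mu[x_i,x_i+r]$ converge vaguely to Lebesgue measure as $r\to0^+$. So (4.2) holds at every $x$ with $T_t=\operatorname{diag}(r_i)$, where $r_i\,\mu[x_i,x_i+r_i]=2t$.

*Example 6.2.* Convergence along a set of density one in proposition 5.2 cannot be improved to convergence. Let $\mu$ be the periodized law of a number in $[0,1]$ with independent binary digits. The digits are fair, except that those in the places $k^2$ equal $0$ with probability $3/4$. Let $f''=\mu$. A dyadic interval of length $2^{-n}$ has mass $2^{-n+O(\sqrt n)}$, so $D_x(h)=|h|^{2+o(1)}$ everywhere.

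If (4.2) held at $x$, the normalized dilations of $\mu$ about $x$ would converge to Lebesgue measure. But the two halves of the dyadic interval of length $2^{1-k^2}$ containing $x$ have masses in the ratio $3:1$. So (4.2) holds nowhere. By theorem 4.1, at almost every point $\beta_x(t)\not\to0$ and there is no affine indicatrix.

*Example 6.3.* The null sets cannot be omitted. If $f$ is the square of a non-Euclidean norm, then $\Lambda_0$ is constant, $\beta_0$ is a positive constant, and the indicatrix at $0$ is not an ellipsoid. If $f(x)=|x|^2/\log(1/|x|)$ near $0$, then $\beta_0(t)=O(1/\log(1/t))$, so $A_0(t,1)$ stays bounded while $\Lambda_0(t)\to\infty$.

Exposedness cannot be omitted from theorem 4.1 either. For any convex body $K$, the function $\operatorname{dist}(\cdot,K)^2$ has the affine indicatrix $K-x$ at every interior point $x$ of $K$.
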